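\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dy}{\,\mathrm{d}y}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}

\title{The Minimax Regret of Online Reinforcement Learning\\ under Partial Observability: A Finite-Order Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax policy regret of non-episodic reinforcement learning for partially observed systems of finite order. These systems include all time-invariant partially observable Markov decision processes with finitely many hidden states, and their low-rank counterparts with continuous states, inputs, and outputs. Consider $m$ candidate models of order $r\geq2$, each with a cost-to-go function of bounded span. We show that the minimax regret over $N$ steps is
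\[
\Theta\big(N^{2r/(2r+1)}(\ln m)^{1/(2r+1)}\big)
\]
whenever $\ln N\lesssim\ln m\leq N$ and the input dimension is a fixed number of at least $32r+4$. The upper bound holds for every $m$ and every input dimension. It requires no observability, identifiability, mixing, or persistence of excitation, and it contains no condition number. It is attained by cost-biased posterior sampling with certainty-equivalent control and occasional random inputs. The matching lower bound holds for systems with $r$ hidden states. We also obtain bounds for infinite and parametric model classes.
\end{abstract}

\section{Introduction}

A learner that controls an unknown system has to spend part of its effort on finding out how the system responds. In the non-episodic setting it must do so along a single trajectory. Muehlebach, He, and Jordan \cite{MHJ} analyzed a simple strategy for this task: sample a model from a posterior, apply the policy of that model, and add excitation. They obtained regret bounds that are logarithmic in the number $m$ of candidate models when the state is measured, the noise is additive, and a persistence of excitation condition holds. Their open problems include partial observability, non-additive noise, and the design of excitation that is guaranteed to be informative.

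These problems are linked. With a hidden state, the counterpart of persistence of excitation is an observability (or ``revealing'') condition, and the known guarantees deteriorate with the associated condition number. We ask what learning costs when no such condition is imposed.

The answer depends on the \emph{order} $r$ of the system. This is the rank of its input-output Hankel matrix, and it is at most the number of hidden states. The minimax regret is proportional to
\begin{equation}\label{eq:rate}
N^{2r/(2r+1)}(\ln m)^{1/(2r+1)} .
\end{equation}
Equivalently, about $\epsilon^{-(2r+1)}\ln m$ steps are necessary and sufficient for an average regret of $\epsilon$. Each additional hidden dimension multiplies the sample complexity by $\epsilon^{-2}$.

As in \cite{MHJ}, we treat finite classes (\texttt{S1}), arbitrary classes described by covering numbers (\texttt{S2}), and classes with $p$ real parameters (\texttt{S3}). The contributions are the following.
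\begin{itemize}
\item We prove the upper bound \eqref{eq:rate} for every finite class of models of order $r$. The remaining factor is linear in the input dimension and in the span of the cost-to-go functions. The sizes of the state and output spaces do not enter.
\item We prove a lower bound that matches in both $N$ and $m$, without logarithmic gaps, for every $r\geq2$.
\item We show that the filter of a time-invariant model of order $r$ amplifies errors by at most $\mathcal{O}(H^{r-2})$ over $H$ steps of feedback, if errors are measured by a random experiment of expected length one. This inequality replaces persistence of excitation and holds however poorly the outputs reveal the state.
\end{itemize}

The closest earlier results fall into two groups; App.~\ref{app:related} gives more detail. For average-cost partially observable Markov decision processes (POMDPs), regret $\tilde{\mathcal O}(N^{2/3})$ is known under positive transition probabilities and full-rank conditions \cite{Xiong}. Regret $\tilde{\mathcal O}(\sqrt N)$ is known under positivity with a known full-rank observation matrix \cite{Russo}. For episodic problems, bounds that are logarithmic in $m$ are known for revealing POMDPs and well-conditioned predictive state representations \cite{Jin,Liu22,Liu23,ChenB}. Without conditioning, two hidden states already force a number of episodes that is exponential in the horizon \cite{Krish,Liu22}. Those examples have time-varying dynamics, and time invariance is the property that we exploit. To our knowledge, no earlier result identifies the regret exponent for time-invariant systems of a given order.

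Sec.~\ref{sec:form} states the problem, the algorithm, and the theorems. Sec.~\ref{sec:analysis} explains the analysis and derives the upper bounds from three auxiliary results. Sec.~\ref{sec:concl} discusses limitations. The appendix contains all remaining proofs.

\section{Problem formulation and summary}\label{sec:form}

At step $k$ the decision-maker applies an input $u_k\in U$, observes an output $y_k\in Y$, and pays $l(y_{k-1},u_k,y_k)\in[0,1]$. The stage cost $l$ is known and $y_0$ is fixed. The sets $U$ and $Y$ are measurable spaces, and $Y$ carries a $\sigma$-finite measure $\mathrm{d}y$. Typically the outputs come from a hidden state through a time-invariant kernel, $(x_{k+1},y_k)\sim P(\cdot\,|\,x_k,u_k)$. The state cannot be reset.

Only the input-output behavior matters. A \emph{history} is a finite word $h$ of letters $\sigma=(u,y)$. A \emph{model} is a measurable function $f\geq0$ on words, which gives the density of the outputs when the inputs are applied. It satisfies $f(\emptyset)=1$ and $\int f(huy)\dy=f(h)$, and $f(h)=0$ implies $f(hw)=0$ for all words $w$.

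For a function $g$ on words, let $\sigma g$ denote the shift $w\mapsto g(\sigma w)$. The \emph{predictive states} of $f$ are defined by $f_\emptyset=f$ and $f_{h\sigma}=\sigma f_h/f_h(\sigma)$. If $f_h(\sigma)=0$, the prediction restarts with $f_{h\sigma}=f$. Thus $f_h$ is the law of the future given the past, and in all cases
\begin{equation}\label{eq:shift}
\sigma f_h=f_h(\sigma)\,f_{h\sigma}.
\end{equation}
The \emph{order} of $f$ is the dimension of the span of its predictive states.

The decision-maker knows a class $F=\{f^i\}$ that contains the true model $f$. We make two assumptions.

\begin{assumption}\label{ass:order}
(Order and input dimension) Each space $\cE^i=\operatorname{span}\{f^i_h\}$ has dimension at most $r$, where $r\geq2$. There are known inputs $u^1,\dots,u^d$ and functions $c_1,\dots,c_d:U\to[-1,1]$ such that
\[
f^i(huyw)=\sum_{a=1}^d c_a(u)\,f^i(hu^ayw)\qquad\text{for all } i,h,u,y,w .
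\]
\end{assumption}

The first part holds for every POMDP with $r$ hidden states, because $f_h$ is linear in the conditional law of the state. For the same reason it holds on an arbitrary state space if $P(\mathrm dx',\mathrm dy\,|\,x,u)=\sum_{a=1}^r\varphi_a(x,u,y)\,\psi_a(\mathrm dx')\dy$ and the initial law lies in the span of the $\psi_a$. Both factors may be nonlinear and may differ between candidates.

The second part holds with $d=|U|$ if $U$ is finite. It also holds if the kernels are linear in a common feature vector $\phi(u)\in\mathbb R^d$ with compact range. To see this, choose inputs whose features form a basis of maximal volume and apply Cramer's rule \cite{AK}.

\begin{assumption}\label{ass:bellman}
(Bellman-type inequality) Each $f^i$ comes with a number $\gamma^i\in[0,1]$, a measurable policy $\mu^i$, and a measurable function $V^i$ from histories to $[0,D]$. For every history $h$ with last output $y'$, and with $u=\mu^i(h)$,
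\[
V^i(h)+\gamma^i\geq\int f^i_h(uy)\,\big(l(y',u,y)+V^i(huy)\big)\dy .
\]
\end{assumption}

This is an output-feedback version of the Bellman-type inequality in \cite{MHJ}. If the average-cost optimality equation has a solution of span at most $D$, it holds with $\gamma^i$ equal to the optimal average cost. Bounded span is the usual way to exclude irreversible mistakes \cite{BT,JJN}. Nothing is assumed about the behavior of $\mu^i$ on any model other than $f^i$.

Let $\gamma$ be the number $\gamma^i$ of the true model. The policy regret is
\[
R_N=\E\Big[\sum_{k=1}^N l(y_{k-1},u_k,y_k)\Big]-N\gamma .
\]

Alg.~\ref{alg} separates identification from control in the manner of \cite{MHJ}. It differs in two respects. The posterior is tilted toward models with a low cost, an idea from \cite{KB,Zhang}. The excitation is a short burst of random inputs at a random time, which we call a \emph{probe}.

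\begin{algorithm}[h]
\caption{Reinforcement learning from outputs}\label{alg}
\begin{algorithmic}
\REQUIRE $F=\{f^1,\dots,f^m\}$, an integer $H\geq1$, a weight $\eta\in(0,1]$
\FOR{rounds $j=0,1,\dots$}
\STATE let $h$ be the history so far; sample $i_j$ from $\pi_j(i)\propto e^{-\eta j\gamma^i}\sqrt{f^i(h)}$
\STATE set $L=0$ with probability $1/2$; otherwise draw $L$ uniformly from $\{1,\dots,H\}$
\STATE apply $\mu^{i_j}$ for $L$ steps \hfill // certainty-equivalent control
\STATE draw $M$ with $\Pr(M=t)=2^{-t-1}$, $t\geq0$
\STATE apply $M$ independent inputs, uniform on $u^1,\dots,u^d$ \hfill // probe
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
\texttt{(S1)} Let $F$ consist of $m\geq2$ models that satisfy Ass.~\ref{ass:order} and~\ref{ass:bellman}. Set
\[
H=\Big\lfloor\frac{(N/\ln m)^{1/(2r+1)}}{100\,d}\Big\rfloor,\qquad \eta=\frac{H}{(D+1)(100\,dH)^{2r}} .
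\]
Then, for every true model $f\in F$, Alg.~\ref{alg} satisfies
\[
R_N\leq c_0\,d\,(D+1)\,N^{2r/(2r+1)}(\ln m)^{1/(2r+1)},\qquad c_0=4\cdot10^4 .
\]
If $H=0$, the right-hand side exceeds $N$ and any policy may be used.
\end{theorem}

\begin{theorem}\label{thm:lower}
(Lower bound) For every $r\geq2$ there are constants $c_r,C_r>0$ with the following property. Let $N\geq2$ and $C_r\ln N\leq\ln m\leq N$. There are finite sets $U,Y$, a stage cost $l$, and at most $m$ POMDPs with $r$ hidden states that satisfy Ass.~\ref{ass:order} and~\ref{ass:bellman} with $d=32r+4$ and $D=1$, such that every algorithm has
\[
R_N\geq c_r\,N^{2r/(2r+1)}(\ln m)^{1/(2r+1)}
\]
on one of them.
\end{theorem}

For infinite classes, call two models \emph{$\epsilon$-close} if their numbers $\gamma^i$ differ by at most $\epsilon$ and, under every policy, their laws over $N$ steps are within $\epsilon$ in total variation. Let $m(\epsilon)$ be the least size of a subset of $F$ that contains an $\epsilon$-close model for every member of $F$. If this size is one, put $m(\epsilon)=2$.

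\begin{theorem}\label{thm:infinite}
Let $F$ satisfy Ass.~\ref{ass:order} and~\ref{ass:bellman}.

\texttt{(S2)} Alg.~\ref{alg}, applied to such a subset, satisfies
\[
R_N\leq 2N\epsilon+c_0\,d\,(D+1)\,N^{2r/(2r+1)}(\ln m(\epsilon))^{1/(2r+1)} .
\]

\texttt{(S3)} Suppose that $F$ is parametrized by a subset of the unit ball of $\mathbb R^p$, and that the kernels and initial laws are $L_\theta$-Lipschitz in the parameter with respect to total variation, where $L_\theta\geq1$. Then the choice $\epsilon=1/N$ gives
\[
R_N=\mathcal O\Big(d\,(D+1)\,N^{2r/(2r+1)}\big(p\ln(2L_\theta N)\big)^{1/(2r+1)}\Big).
\]
\end{theorem}

For two, three, and four hidden states the exponents of $N$ are $4/5$, $6/7$, and $8/9$. In particular, a guarantee of the form $\sqrt{N\ln m}$ or $\sqrt{Np}$ is impossible under partial observability alone, even for two hidden states. The dependence on the size of the class nevertheless stays logarithmic.

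\section{Summary of the analysis}\label{sec:analysis}

\subsection{Finite model set-up}\label{sec:finite}

We measure errors by what a probe can detect. The space $\cE=\cE^1+\dots+\cE^m$ is closed under shifts by \eqref{eq:shift}. On it we define the seminorm
\[
\|g\|=\sum_{t\geq0}2^{-t-1}d^{-t}\sum_{a_1,\dots,a_t=1}^d\int\big|g(u^{a_1}y_1\cdots u^{a_t}y_t)\big|\,\mathrm dy_1\cdots\mathrm dy_t .
\]
Thus $\|f_h-f^i_h\|$ is the $L^1$ distance between the laws that $f$ and $f^i$ assign to a probe started at $h$. For all $g\in\cE$ and $u\in U$,
\begin{equation}\label{eq:norm}
\|f^i_h\|=1,\qquad |g(\emptyset)|\leq\|g\|,\qquad \int\|(u,y)g\|\dy\leq2d\,\|g\| .
\end{equation}
The first two statements hold because $g$ integrates to $g(\emptyset)$ along any input sequence. For the third, Ass.~\ref{ass:order} gives $\|(u,y)g\|\leq\sum_a\|(u^a,y)g\|$. The integral of this sum is $2d$ times the sum of the terms with $t\geq1$ in $\|g\|$. All distances below refer to $\|\cdot\|$.

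The central step concerns a wrong model whose filter is driven by the true outputs.

\begin{proposition}\label{prop:filter}
Fix a model $f^i$ and a history $h_0$. Let $h_t$ be the history after $\mu^i$ has been applied to the true system for $t$ further steps. For $0\leq t\leq H$,
\[
\E\|f_{h_t}-f^i_{h_t}\|\leq(64d)^{r-1}H^{r-2}\Big(\|f_{h_0}-f^i_{h_0}\|+\sum_{s=0}^{t}\E\dist(f_{h_s},\cE^i)\Big).
\]
\end{proposition}

The proof is in App.~\ref{app:filter}. The difference $f_h-f^i_h$ lies in a space of dimension up to $2r$, and working in that space would give an exponent about twice as large. We instead approximate $f_h$ within $\cE^i$ and factor out the current predictive state of $f^i$. The error then obeys an exact linear recursion in dimension $r-1$, and we show that it grows no faster than the powers of a Jordan block of that size.

The remaining term $\dist(f_h,\cE^i)$ is a seminorm of the true predictive state, which lies in a space of dimension at most $r$. This allows us to separate the model that generates the data from the model that is evaluated on the data.

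\begin{lemma}\label{lem:decouple}
Let $(i,h)$ be a random pair consisting of an index and a history. Let $i'$ have the law of $i$ and be independent of the pair. Then
\[
\E\dist(f_h,\cE^i)\leq\big(r\,\E\|f_h-f^{i'}_h\|^2\big)^{1/2}.
\]
\end{lemma}

Let $\cF_j$ be the information before round $j$, and let $\bar h_j$ be the history at the start of its probe. Let $J$ be the number of rounds begun before $N$ steps have been completed. Define
\[
\Delta_j=\sum_i\pi_j(i)(\gamma^i-\gamma),\qquad I_j=\sum_i\pi_j(i)\,\E\big[\|f_{\bar h_j}-f^i_{\bar h_j}\|^2\,\big|\,\cF_j\big].
\]

\begin{proposition}\label{prop:posterior}
It holds that $\E\sum_{j<J}\big(\eta\Delta_j+I_j/22\big)\leq\ln m+\eta^2\,\E J$.
\end{proposition}

Lemma~\ref{lem:decouple} and Prop.~\ref{prop:posterior} adapt standard arguments \cite{RVR,Zhang,AZ}. They are proved in App.~\ref{app:posterior}.

\begin{proof}[Proof of Thm.~\ref{thm:upper}]
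Assume $H\geq1$. Then $H^2\leq N$. Put $K=(D+1)(100dH)^r$ and $\bar L=\E L=(H+1)/4$. Note that $\eta=(D+1)H/K^2\leq1$.

\emph{One round.} Condition on $\cF_j$ and on $i_j=i$. Let $h_0$ be the history at the start of the round, let $h_t$ be as in Prop.~\ref{prop:filter}, and write $\epsilon_i=\|f_{h_0}-f^i_{h_0}\|$.

The function $l+V^i$ takes values in $[0,D+1]$. By \eqref{eq:norm}, replacing $f^i_h$ with $f_h$ in Ass.~\ref{ass:bellman} changes the integral by at most
\[
\frac{D+1}{2}\int|f_h(uy)-f^i_h(uy)|\dy\leq(D+1)\,d\,\|f_h-f^i_h\| .
\]
We telescope $V^i$ and apply Prop.~\ref{prop:filter}. The expected sum of $l-\gamma^i$ over the $L$ feedback steps is then at most
\begin{equation}\label{eq:round}
D+(D+1)\,d\,(64d)^{r-1}H^{r-1}\Big(2\epsilon_i+\sum_{t=1}^H\E\dist(f_{h_t},\cE^i)\Big).
\end{equation}

Now average over $i\sim\pi_j$. Since $L=0$ with probability $1/2$, the mean of $\epsilon_i$ is at most $\sqrt{2I_j}$. Each $t\in\{1,\dots,H\}$ equals $L$ with probability $1/(2H)$. By Lemma~\ref{lem:decouple}, the mean of the sum in \eqref{eq:round} is therefore at most
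\[
2H\,\E[\dist(f_{\bar h_j},\cE^{i_j})\,|\,\cF_j]\leq2H\sqrt{rI_j}.
\]
Hence the bracket in \eqref{eq:round} has mean at most $4H\sqrt{rI_j}$, and the whole second term has mean at most $K\sqrt{I_j}$. The probe has expected length one. If $C_j$ and $T_j$ denote the cost and the length of round $j$, we obtain
\begin{equation}\label{eq:oneround}
\E[C_j-\gamma T_j\,|\,\cF_j]\leq D+1+\bar L\Delta_j+K\sqrt{I_j}.
\end{equation}

\emph{All rounds.} The last round extends beyond step $N$ by at most $H$ steps in expectation, because the probe length is memoryless. Wald's identity gives $(\bar L+1)\E J\leq N+H$, so $\E J\leq8N/H$. We sum \eqref{eq:oneround} over $j<J$ and use that costs are nonnegative. Prop.~\ref{prop:posterior} then yields
\[
R_N\leq H+(D+1+\eta\bar L)\,\E J+\frac{\bar L\ln m}{\eta}+\E\sum_{j<J}\Big(K\sqrt{I_j}-\frac{\bar LI_j}{22\eta}\Big).
\]
Each term of the last sum is at most $22\eta K^2/(4\bar L)\leq22(D+1)$. Moreover, $\eta\bar L\leq D+1$, and the choice of $H$ gives
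\[
\frac{\bar L\ln m}{\eta}\leq(D+1)(100dH)^{2r}\ln m\leq(D+1)\frac NH .
\]
Altogether $R_N\leq194(D+1)N/H$. The claim follows from $H\geq(N/\ln m)^{1/(2r+1)}/(200d)$.
\end{proof}

\subsection{Infinite cardinality}

Run the algorithm on a subset that attains $m(\epsilon)$. Let $f'$ be a member of the subset that is $\epsilon$-close to $f$. The total cost lies in $[0,N]$, so its expectations under $f$ and $f'$ differ by at most $N\epsilon$. The two benchmarks also differ by at most $N\epsilon$. Thm.~\ref{thm:upper}, applied with $f'$ as the true model, proves the first part of Thm.~\ref{thm:infinite}.

\subsection{Parametric models}

By a step-by-step coupling, parameters at distance $\delta$ give $N$-step laws within $(N+1)L_\theta\delta$ in total variation. Divide the unit ball into at most $(1+8L_\theta N^2)^p$ cells of diameter at most $1/(2L_\theta N^2)$. Divide the range of $\gamma^i$ into $N$ equal intervals. Keep one model for each combination of a cell and an interval that occurs in $F$. This shows that
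\[
\ln m(1/N)\leq p\ln(1+8L_\theta N^2)+\ln N
\]
and proves the second part of Thm.~\ref{thm:infinite}.

Conversely, any $2^p$ models can be indexed by a $1/2$-separated subset of the unit ball, which gives $L_\theta=2$. By Thm.~\ref{thm:lower}, the bound for \texttt{S3} is therefore optimal up to its logarithmic factor when $2C_r\ln N\leq p\leq N$.

\subsection{Lower bound}\label{sec:lower}

The hard systems have a charging mode and a reading mode. Charging moves probability mass through $r-1$ slow transitions, each of rate $1/H$, and thereby biases a hidden sign. Reading turns this bias into a lower cost, again at rate $1/H$. An informed controller gains a constant every $\mathcal O(H)$ steps. Three features obstruct a learner.

First, the hidden state is erased unless the input stays near a secret value. A run of reading steps then carries only about $H^{-2r}$ nats of information on average.

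Second, each switch from charging to reading has a fixed price. A learner with regret $\mathcal O(N/H)$ can afford only $\mathcal O(N/H)$ runs.

Third, the sign is scrambled by parities of a secret key with about $\ln m$ bits. The outputs look like noise until a comparable number of nats has been collected.

The regret is thus at least a constant times $N/H$ as long as $(N/H)H^{-2r}$ is small compared to $\ln m$. This gives \eqref{eq:rate}. App.~\ref{app:lower} contains the construction and the proof.

\section{Conclusion}\label{sec:concl}

For time-invariant systems of order $r$ with bounded cost-to-go functions, learning from a single trajectory of outputs has minimax regret $\Theta(N^{2r/(2r+1)}(\ln m)^{1/(2r+1)})$. Cost-biased posterior sampling with certainty-equivalent control and short random probes attains this rate without any excitation or observability assumption.

The results have limits. They concern bounded costs and finite order, so they do not contain the unbounded Gaussian systems of \cite{MHJ}. They are statistical and make no claim about computation. The lower bound uses an input set of fixed dimension whose cardinality grows with $N$, and a stage cost that depends on the previous output. We do not determine the exponent for a fixed finite input set. For costs of the form $l(u_k,y_k)$ we show only that it lies between $1-1/(2r)$ and $1-1/(2r+1)$; see the end of App.~\ref{app:lower}.

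\appendix

\section{Related work}\label{app:related}

\textbf{Non-episodic learning with hidden states} goes back at least to the asymptotic guarantees of \cite{EKM}. Spectral methods give regret bounds under rank conditions, against memoryless policies \cite{Aziz} or against the optimal policy \cite{Xiong}. The works \cite{JJN,Russo} assume a known observation model. For an arbitrary finite class of history-dependent environments, the sample complexity is essentially linear in $m$ \cite{LHS}; Thm.~\ref{thm:upper} shows that finite order reduces this dependence to $\ln m$. For linear-quadratic-Gaussian control, Liu \cite{ZLiu} classifies the regret exponents of fixed affine families. That class and ours are incomparable.

\textbf{Finite-order models} originate in the realization theory of stochastic automata \cite{CP}. They are also known as observable operator models \cite{Jaeger} and predictive state representations \cite{LSS}. Two ingredients of our analysis come from episodic work on these models \cite{Jin,Liu22,Liu23,ChenB}: appending test inputs to a partly executed policy, and telescoping the error along the true predictive states. Those works assume a bound on the amplification of errors, whereas Prop.~\ref{prop:filter} proves one. Kwon et al.\ \cite{Kwon} remove separation assumptions for episodic latent MDPs, in which the hidden variable is constant during an episode.

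\textbf{Cost-biased estimation} is due to Kumar and Becker \cite{KB}. Its sampling version and the potential argument behind Prop.~\ref{prop:posterior} are from \cite{Zhang,AZ}, and were applied to well-conditioned predictive state representations in \cite{Zhong}. Lemma~\ref{lem:decouple} is a seminorm version of the decoupling inequalities in \cite{RVR,Zhang}.

\textbf{Growth of matrix products} is bounded in \cite{Bochi,Breuillard} by comparing a given norm with an invariant one, using John's ellipsoid. Lemma~\ref{lem:growth} starts from this idea. Its auxiliary norms are $K$-functionals in the sense of interpolation theory.

\textbf{Lower bounds} for hidden-state models have used combination locks \cite{Krish}, noisy parities \cite{MR}, and a price for informative actions \cite{ChenL}. Our construction combines versions of these devices with slow transitions, so that each hidden state contributes a factor $H^2$.

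\section{Details of Sec.~\ref{sec:finite}}

\subsection{A growth bound without condition numbers}

Fix a policy $\mu$ and a finite-dimensional space $W$. Suppose that a linear map $A_{h,\sigma}:W\to W$ is given for every history $h$ and letter $\sigma$. For a family $\nu=(\nu_h)$ of seminorms on $W$, define
\[
(\cT\nu)_h(g)=\int\nu_{h\sigma}(A_{h,\sigma}g)\dy,\qquad\sigma=(\mu(h),y).
\]
The operator $\cT$ is monotone and additive, and it maps families of seminorms to families of seminorms. All maps and families below are measurable in $h$ and $\sigma$, since the infima that define them can be taken over countable sets.

\begin{lemma}\label{lem:growth}
Let $\|\cdot\|$ and $q$ be seminorms on $W$ with a common null space of codimension $n\geq1$. Let $(q_h)$ be seminorms with $q/2\leq q_h\leq q$. Suppose that $\cT$ does not increase the family $(q_h)$, and that $\cT\|\cdot\|\leq\lambda\|\cdot\|$ for some $\lambda\geq1$. Then, for $H\geq1$ and $0\leq t\leq H$,
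\[
\cT^t\|\cdot\|\leq2ne^n(4\lambda H)^{n-1}\|\cdot\| .
\]
\end{lemma}

The bound does not depend on the ratio between $q$ and $\|\cdot\|$, which plays the role of a condition number.

\begin{proof}
All seminorms in the proof vanish on the common null space, so we regard them as functions on $\mathbb R^n$. John's theorem states that every norm on $\mathbb R^n$ lies between some Euclidean norm and $\sqrt n$ times that norm. Apply it to $\|\cdot\|$ and to $q/2$, and diagonalize the two Euclidean norms simultaneously. We obtain coordinates and a matrix $S=\operatorname{diag}(\tau_1,\dots,\tau_n)$, with $\tau_1\geq\dots\geq\tau_n>0$, such that
\[
|g|\leq\|g\|\leq\sqrt n\,|g|,\qquad|Sg|\leq q_h(g)\leq2\sqrt n\,|Sg| .
\]
Let $P_a$ be the projection onto the first $a$ coordinates. Put $\nu^0=0$ and, for $1\leq a\leq n$,
\[
\nu^a_h(g)=\inf_{g=g'+g''}\Big(\frac{q_h(g')}{\tau_a}+2\sqrt n\,|g''|\Big).
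\]
Since $|P_ag'|\leq q_h(g')/\tau_a$, we have
\begin{equation}\label{eq:nu}
|P_ag|\leq\nu^a_h(g)\leq\min\big\{q_h(g)/\tau_a,\ 2\sqrt n\,\|g\|\big\}.
\end{equation}
The definition also gives $\tau_a\nu_h^a\leq\tau_{a-1}\nu_h^{a-1}$ for $a\geq2$. We claim that
\begin{equation}\label{eq:jordan}
\cT\nu^a\leq\nu^a+4n\lambda\,\nu^{a-1},\qquad1\leq a\leq n .
\end{equation}

Fix $h$ and $g$. Let $\bar g$ minimize $q_h(g-\bar g)$ over the range of $P_{a-1}$. As a function of $g$, the minimum divided by $\tau_a$ is a seminorm. It is at most $q_h(g)/\tau_a$. The competitor $P_{a-1}g$ shows that it is also at most $2\sqrt n|g|$. By the triangle inequality, it is therefore at most $\nu^a_h$:
\begin{equation}\label{eq:best}
q_h(g-\bar g)/\tau_a\leq\nu^a_h(g).
\end{equation}
If $a=1$, then $\bar g=0$. Otherwise,
\[
|\bar g|\leq|P_{a-1}g|+|P_{a-1}(g-\bar g)|\leq\nu^{a-1}_h(g)+\frac{q_h(g-\bar g)}{\tau_{a-1}}\leq\nu^{a-1}_h(g)+\frac{\tau_a}{\tau_{a-1}}\nu^a_h(g)\leq2\nu^{a-1}_h(g).
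\]
We apply the first upper bound in \eqref{eq:nu} to the images of $g-\bar g$, and the second to the images of $\bar g$. The two hypotheses on $\cT$ give
\[
(\cT\nu^a)_h(g)\leq\frac{q_h(g-\bar g)}{\tau_a}+2\sqrt n\,\lambda\|\bar g\|\leq\nu^a_h(g)+2n\lambda|\bar g|,
\]
where the last step uses \eqref{eq:best}. This proves \eqref{eq:jordan}.

By \eqref{eq:nu}, $\|\cdot\|\leq\sqrt n\,\nu^n$. Iterating \eqref{eq:jordan} yields
\[
\cT^t\|\cdot\|\leq\sqrt n\sum_{j=0}^{n-1}\binom tj(4n\lambda)^j\nu^{n-j}\leq2n(4\lambda H)^{n-1}\sum_{j=0}^{n-1}\frac{n^j}{j!}\,\|\cdot\| ,
\]
and the last sum is at most $e^n$.
\end{proof}

\subsection{Proof of Prop.~\ref{prop:filter}}\label{app:filter}

Write $b_h=f^i_h$ and $\mu=\mu^i$. For $g\in\cE$, define $\Pi_hg=g-g(\emptyset)b_h$. By \eqref{eq:norm}, $\|\Pi_hg\|\leq2\|g\|$. By \eqref{eq:shift}, $\sigma b_h$ is a multiple of $b_{h\sigma}$, so
\begin{equation}\label{eq:kill}
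\Pi_{h\sigma}(\sigma b_h)=0 .
\end{equation}
We use
\[
W=\{g\in\cE^i:g(\emptyset)=0\},\qquad A_{h,\sigma}g=\Pi_{h\sigma}(\sigma g).
\]
The dimension of $W$ is at most $r-1$, and \eqref{eq:norm} gives $\cT\|\cdot\|\leq4d\|\cdot\|$.

\emph{Step 1: an invariant family.} For $g\in\cE^i$, let $q(g)$ be the infimum of $\sum_a|\beta_a|$ over all finite combinations $\sum_a\beta_ab^a$ of predictive states of $f^i$ that satisfy $\|g-\sum_a\beta_ab^a\|=0$. Then $q\geq\|\cdot\|$, the two seminorms have the same null space, and $q(b_h)\leq1$.

Fix an input $u$ and such a combination. By \eqref{eq:norm}, $\|\sigma g-\sum_a\beta_a\,\sigma b^a\|=0$ for almost every $y$, where $\sigma=(u,y)$. Each $\sigma b^a$ is $b^a(\sigma)$ times a predictive state, and $\int b^a(\sigma)\dy=1$. Hence
\begin{equation}\label{eq:q}
\int q(\sigma g)\dy\leq q(g).
\end{equation}

Put $q_h(g)=\inf_{c\in\mathbb R}q(g-cb_h)$. For $g\in W$ we have $|c|=|(g-cb_h)(\emptyset)|\leq q(g-cb_h)$. It follows that $q/2\leq q_h\leq q$ on $W$. For every $c$, the elements $A_{h,\sigma}g$ and $\sigma(g-cb_h)$ differ by a multiple of $b_{h\sigma}$. Together with \eqref{eq:q}, this gives
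\[
\int q_{h\sigma}(A_{h,\sigma}g)\dy\leq\int q(\sigma(g-cb_h))\dy\leq q(g-cb_h).
\]
Thus $\cT$ does not increase $(q_h)$. Lemma~\ref{lem:growth} now shows that $\cT^t\|\cdot\|\leq G\|\cdot\|$ for $t\leq H$, where
\[
G=2(r-1)e^{r-1}(16dH)^{r-2}.
\]
If $\|\cdot\|$ vanishes on $W$, the same bound is immediate.

\emph{Step 2: a linear recursion for the error.} Let $\psi_h\in\cE^i$ be a nearest point to $f_h$. To make the choice measurable, take the one of least Euclidean norm in a fixed basis. Put
\[
e_h=f_h-\psi_h,\qquad\delta_h=\Pi_h\psi_h\in W .
\]
Then $\|e_h\|=\dist(f_h,\cE^i)\leq\|f_h-b_h\|$. Since $f_h-b_h=\Pi_hf_h=\delta_h+\Pi_he_h$, we have
\begin{equation}\label{eq:compare}
\|\delta_h\|\leq3\|f_h-b_h\|,\qquad\|f_h-b_h\|\leq\|\delta_h\|+2\|e_h\| .
\end{equation}
By \eqref{eq:kill}, $A_{h,\sigma}\delta_h=\Pi_{h\sigma}(\sigma\psi_h)$. By \eqref{eq:shift}, $f_h(\sigma)\psi_{h\sigma}-\sigma\psi_h=\sigma e_h-f_h(\sigma)e_{h\sigma}$. Therefore
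\begin{equation}\label{eq:rec}
f_h(\sigma)\,\delta_{h\sigma}=A_{h,\sigma}\delta_h+\zeta_{h,\sigma},\qquad\zeta_{h,\sigma}=\Pi_{h\sigma}\big(\sigma e_h-f_h(\sigma)e_{h\sigma}\big)\in W .
\end{equation}
Because $\sigma\psi_h\in\cE^i$, we have $f_h(\sigma)\|e_{h\sigma}\|=\dist(\sigma f_h,\cE^i)\leq\|\sigma e_h\|$. With \eqref{eq:norm}, this gives
\[
\int\|\zeta_{h,\sigma}\|\dy\leq4\int\|\sigma e_h\|\dy\leq8d\,\|e_h\| .
\]

\emph{Step 3: summation.} For $0\leq s\leq t$, let $\Phi_s=\E\big[(\cT^{t-s}\|\cdot\|)_{h_s}(\delta_{h_s})\big]$. The output that follows $h_s$ has density $f_{h_s}(\sigma)$. Homogeneity, \eqref{eq:rec}, and Step 1 give
\[
\Phi_{s+1}\leq\Phi_s+8dG\,\E\|e_{h_s}\|,\qquad\Phi_0\leq G\|\delta_{h_0}\|,\qquad\Phi_t=\E\|\delta_{h_t}\| .
\]
Combined with \eqref{eq:compare}, this proves the proposition with the factor $8dG$. Finally, $8dG\leq(64d)^{r-1}H^{r-2}$, because $ne^n\leq4^n$ for all $n\geq1$.\qed

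\subsection{Proofs of Lemma~\ref{lem:decouple} and Prop.~\ref{prop:posterior}}\label{app:posterior}

\begin{proof}[Proof of Lemma~\ref{lem:decouple}]
Work modulo the null space of $\|\cdot\|$. Then $X=f_h$ is a bounded random vector in a space of dimension at most $r$. Restrict to the span of its support, and choose coordinates with $\E[XX^\top]=I$.

For a fixed index $a$, let $\lambda_a$ be the maximum of $\dist(x,\cE^a)$ over $|x|=1$. By the Hahn--Banach theorem, there is a vector $v$ with $|v|\geq\lambda_a$ and $|v^\top x|\leq\dist(x,\cE^a)$ for all $x$. Hence
\[
\lambda_a^2\leq\E(v^\top X)^2\leq\E\dist(X,\cE^a)^2\leq\E\|f_h-f^a_h\|^2 .
\]
The Cauchy--Schwarz inequality gives $\E\dist(X,\cE^i)\leq\E[|X|\lambda_i]\leq(r\,\E\lambda_{i'}^2)^{1/2}$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:posterior}]
Let $h$ be the history before round $j$, and put
\[
Z_j=\frac1m\sum_ie^{-\eta j(\gamma^i-\gamma)}\sqrt{f^i(h)/f(h)} .
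\]
Then $Z_0=1$, and the term of the true model shows that $Z_j\geq1/m$.

Condition on $\cF_j$ and fix $i$. Let $\Lambda'$ and $\Lambda''$ be the likelihood ratios of $f^i$ to $f$ on the feedback part and on the probe of round $j$. Then $\E\Lambda'\leq1$. Given everything before the probe, the mean of $\sqrt{\Lambda''}$ is the Hellinger affinity $B$ of the two probe laws. It satisfies $B^2\leq1-\|f_{\bar h_j}-f^i_{\bar h_j}\|^2/4$. By the Cauchy--Schwarz inequality,
\[
\E\sqrt{\Lambda'\Lambda''}\leq(\E B^2)^{1/2}\leq1-\tfrac18\,\E\|f_{\bar h_j}-f^i_{\bar h_j}\|^2 .
\]
For $|a|\leq1$ and $x\geq0$ we have $e^{-a}(1-x)\leq1-a+a^2-x/e$. Since $8e<22$, averaging over $i\sim\pi_j$ gives
\[
\E[\ln(Z_{j+1}/Z_j)\,|\,\cF_j]\leq\E[Z_{j+1}/Z_j\,|\,\cF_j]-1\leq-\eta\Delta_j+\eta^2-I_j/22 .
\]
The event $\{j<J\}$ belongs to $\cF_j$. Sum over $j<\min\{J,n\}$, use $Z_j\geq1/m$, and let $n\to\infty$. Dominated convergence applies because $\Delta_j$ and $I_j$ are bounded and $\E J<\infty$.
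\end{proof}

\section{Details of Sec.~\ref{sec:lower}}\label{app:lower}

We prove Thm.~\ref{thm:lower}. Let $C'\geq2$ be a constant that depends only on $r$ and is chosen at the end. Put
\[
n=\lfloor\ln m\rfloor,\qquad H=\big\lceil C'(N/n)^{1/(2r+1)}\big\rceil,\qquad\rho=1/H,\qquad\alpha=e^{-r}/8 .
\]

\subsection{The models}

A model is indexed by a secret input $v^*\in(\mathbb Z/2N\mathbb Z)^{4r}$ and a key $\omega\in\{0,1\}^n$. There are $(2N)^{4r}2^n\leq m$ models if $C_r$ is large enough.

An input consists of a mode (\emph{charge} or \emph{read}), a sign $\varsigma\in\{\pm1\}$, and a vector $v\in(\mathbb Z/2N\mathbb Z)^{4r}$. Let
\[
\kappa=\frac1{4r}\sum_{a=1}^{4r}\cos^2\frac{\pi(v_a-v^*_a)}{2N}\in[0,1].
\]
Then $\kappa=1$ for $v=v^*$, and $\kappa=0$ for $v=v^*+(N,\dots,N)$.

The $r$ hidden states are two \emph{sign states} $+$ and $-$, and the \emph{chain states} $1,\dots,r-2$. An \emph{erasure} replaces the state by a uniformly random sign state. The initial state is also a uniformly random sign state. At the start of each step, a sign state is multiplied by $\varsigma$. The step then continues according to its mode.
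\begin{itemize}
\item \emph{Charge.} With probability $1-\kappa$ the state is erased. With probability $\kappa\rho$ it advances one place along $\pm\to1\to\dots\to r-2\to+$; for $r=2$ this means $\pm\to+$. Otherwise it stays. The output is an independent uniform pair $(z,c)\in\{0,1\}^n\times\{\pm1\}$. Finally, a sign state is multiplied by $\xi=c(-1)^{\langle\omega,z\rangle}$.
\item \emph{Read.} The output is a bit $s\in\{\pm1\}$. A chain state outputs a fair bit and is erased. A sign state outputs its sign with probability $\rho$, and is then erased. Otherwise it outputs a fair bit, and is then kept with probability $\kappa$ and erased with probability $1-\kappa$.
\end{itemize}

For a fixed mode and sign $\varsigma$, the kernel is affine in $\kappa$. It is therefore linear in the $8r+1$ features $1$, $\cos(\pi v_a/N)$, and $\sin(\pi v_a/N)$. Ass.~\ref{ass:order} thus holds with $d=4(8r+1)$.

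Put $s_k=0$ on charge steps, and let $y_0$ be a charge output. The stage cost is
\[
l=\tfrac12-\tfrac14s_k+\alpha\,\mathbf 1\{y_{k-1}\text{ is a charge output and }u_k\text{ is a read input}\}.
\]

\subsection{The benchmark}

We verify Ass.~\ref{ass:bellman} with $D=1$ and $\gamma=1/2-\Delta$, where $\Delta=\alpha/(2rH)$.

The policy has period $1+rH$. It charges once with $\kappa=0$, then charges for $(r-1)H$ steps with $v=v^*$, and then reads for $H$ steps with $v=v^*$. After a charge output it chooses $\varsigma=\xi$, which undoes the sign change. After a read output it chooses $\varsigma=1$.

The first step erases the state. When reading begins, the corrected sign is $+$ if the number of advances is a positive multiple of $r-1$. It is uniform if there was no advance, and in all other cases the state is a chain state. The probability of exactly $r-1$ advances is at least $((1-\rho)^{H-1})^{r-1}\geq e^{1-r}$. The expected sum of the $H$ bits is therefore at least $e^{1-r}(1-(1-\rho)^H)\geq e^{1-r}/2$. Over a full period, the expected sum of $l-\gamma$ is at most
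\[
(1+rH)\Delta+\alpha-e^{1-r}/8\leq2\alpha-e\alpha<0 .
\]

Let $V(h)=1/2$ at the start of a period. Inside a period, let $V(h)$ be $1/2$ plus the expected sum of $l-\gamma$ until the period ends. The Bellman-type inequality then holds at every history. From any distribution of the state, the remaining bits contribute at most $H\rho/4=1/4$ in absolute value. The other terms contribute between $0$ and $2\alpha$. Hence $0\leq V\leq1$.

\subsection{Limiting the number of runs}

Draw $(v^*,\omega)$ uniformly at random. It suffices to bound the average regret from below. By conditioning on its internal randomness, we may assume that the learner is deterministic.

A \emph{run} is a maximal block of consecutive read steps. If $Q$ is the number of runs, the average regret equals
\[
N\Delta+\alpha\,\E Q-\tfrac14\,\E\sum_{k\leq N}s_k .
\]
Let $Q_0=\lceil N\rho/(4\alpha)\rceil$. Every bit has conditional mean at most $\rho$. On the event that run $Q_0+1$ begins, the later bits reduce the expected cost by at most $N\rho/4\leq\alpha Q_0$, which the learner has already paid.

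Modify the learner so that it only charges from that moment on. It then makes at most $Q_0$ runs on every output sequence. The average regret of the original learner is at least $N\Delta/2$ if the modified learner satisfies
\begin{equation}\label{eq:goal}
\E\sum_{k\leq N}s_k\leq2N\Delta=N\rho\,\alpha/r .
\end{equation}
We prove \eqref{eq:goal} next.

\subsection{The signal in one run}

Fix a model. Given the history, let $b_a$ be the probability of chain state $a$, and let $b_0$ be the total probability of the sign states. Let $\beta$ be the probability of $+$ minus that of $-$. We write $\beta_k$ for its value before step $k$.

A charge step gives $b_a'=\kappa((1-\rho)b_a+\rho b_{a-1})$ for $1\leq a\leq r-2$, and
\begin{equation}\label{eq:charge}
\beta'=\xi\tilde\beta,\qquad\tilde\beta=\kappa\big((1-\rho)\varsigma\beta+\rho b_{r-2}\big).
\end{equation}
In a read step, the bit has mean $\rho\varsigma\beta$. The chain probabilities become zero, and Bayes' rule gives
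\begin{equation}\label{eq:read}
\beta'=\frac{\kappa(1-\rho)\varsigma\beta}{1+\rho\varsigma\beta s},\qquad\text{so that}\qquad|\beta'|\leq\kappa|\beta| .
\end{equation}

Let step $k$ be the $i$th step of a run. We unroll these recursions, starting from $\beta_1=0$ and empty chain states. Each contribution to $|\beta_k|$ involves $r-1$ advances. The first of them occurs at a charge step $k-t$ with $t\geq i$. There are at most $t^{r-2}$ choices for the times of the others. Hence
\[
|\beta_k|\leq B_k:=\rho^{r-1}\sum_{t=i}^{k-1}t^{r-2}\prod_{j=k-t}^{k-1}\kappa_j .
\]
The quantity $B_k$ depends only on $v^*$ and the inputs.

Fix the inputs and average over $v^*$. For $|j|\leq N$ we have $|\sin(\pi j/(2N))|\geq|j|/N$. Together with $\kappa^t\leq e^{-t(1-\kappa)}$, this gives, for $1\leq t\leq2N$,
\[
\avg_{v^*}\kappa^t\leq\Big(\frac1{2N}\sum_{j\in\mathbb Z}e^{-tj^2/(4rN^2)}\Big)^{4r}\leq\Big(\frac1{2N}+\sqrt{\frac{\pi r}t}\Big)^{4r}\leq\Big(\frac{9r}t\Big)^{2r}.
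\]
By H\"older's inequality, a product of $t\leq N$ factors $\kappa_j$ has root mean square at most $(5r/t)^r$. Minkowski's inequality then yields
\[
(\avg_{v^*}B_k^2)^{1/2}\leq(5r)^r\rho^{r-1}\sum_{t\geq i}t^{-2}\leq2(5r)^r\rho^{r-1}/i .
\]
Summing over the steps of at most $Q_0$ runs, we obtain
\begin{equation}\label{eq:energy}
\avg_{v^*}\sum_{\text{read steps }k\leq N}\rho^2B_k^2\leq7(5r)^{2r}Q_0\,\rho^{2r}.
\end{equation}

\subsection{The key hides a weak signal}

Fix $v^*$. Call step $k$ \emph{quiet} if the sum of $\rho^2B_j^2$ over the read steps $j\leq k$ is at most $n/2$. This property does not involve $\omega$ and is determined before $y_k$ is observed. If step $k$ is quiet, so are all earlier steps.

Let $P_0$ be the law under which each output is uniform given the mode, and write $\E_0$ for its expectation. Put $a_k=\rho\varsigma_k\beta_k$ on quiet read steps and $a_k=0$ on all other steps. Define
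\[
\Lambda_k=\prod_{j\leq k}(1+a_js_j).
\]
Under $P_0$, this is a martingale. If step $k$ is quiet, $\Lambda_k$ is the likelihood ratio of the model $(v^*,\omega)$ to $P_0$ on the first $k$ outputs. The process $\Lambda_k^2\exp(-\sum_{j\leq k}a_j^2)$ is a supermartingale, and $\sum_ja_j^2\leq n/2$. Therefore
\begin{equation}\label{eq:second}
\E_0\Lambda_k^2\leq e^{n/2}.
\end{equation}

On a charge step $j$, let
\[
X_j=\avg_\omega\big[(-1)^{\langle\omega,z_j\rangle}\Lambda_{j-1}\tilde\beta_j\big],
\]
and put $X_j=0$ on read steps. The function $\omega\mapsto\Lambda_{j-1}\tilde\beta_j$ is determined before the uniform vector $z_j$ is drawn, and $|\tilde\beta_j|\leq1$. Parseval's identity and \eqref{eq:second} give
\[
\E_0X_j^2\leq2^{-n}e^{n/2}\leq e^{-n/6}.
\]

Let $k$ be a quiet read step, and let $j$ be the last charge step before it. If there is no such step, then $a_k=0$. Otherwise the denominators in \eqref{eq:read} cancel the factors of $\Lambda_{k-1}$ from the steps after $j$. With \eqref{eq:charge}, this gives
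\[
\Lambda_{k-1}a_k=\chi\,(-1)^{\langle\omega,z_j\rangle}\Lambda_{j-1}\tilde\beta_j,\qquad\chi=\rho\,\varsigma_kc_j\prod_{j<t<k}\kappa_t(1-\rho)\varsigma_t .
\]
The factor $\chi$ does not depend on $\omega$, and $|\chi|\leq\rho$. Consequently, for every step $k\leq N$,
\begin{equation}\label{eq:hidden}
\E_0\big|\avg_\omega\Lambda_{k-1}a_k\big|\leq\rho\sum_{j\leq N}\E_0|X_j|\leq\rho Ne^{-n/12}.
\end{equation}

Put $\delta=N^2e^{-n/12}$. Inequality \eqref{eq:hidden} has two consequences.

First, the left-hand side of \eqref{eq:hidden} bounds the expectation of $s_k\mathbf 1\{k\text{ is quiet}\}$ under a uniformly random key. The quiet steps therefore contribute at most $\rho\delta$ to the sum in \eqref{eq:goal}.

Second, $\Lambda_k-\Lambda_{k-1}=\Lambda_{k-1}a_ks_k$, so $\E_0|\avg_\omega\Lambda_N-1|\leq\delta$. On the event that step $N$ is quiet, $\avg_\omega\Lambda_N$ is the density of the true law with respect to $P_0$. Hence the probability that step $N$ is not quiet exceeds its probability under $P_0$ by at most $\delta$.

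Now average over $v^*$. Under $P_0$, the inputs are independent of $v^*$. By \eqref{eq:energy} and Markov's inequality, step $N$ fails to be quiet under $P_0$ with probability at most $14(5r)^{2r}Q_0\rho^{2r}/n$. On steps that are not quiet, we bound the conditional mean of $s_k$ by $\rho$. Altogether,
\begin{equation}\label{eq:final}
\E\sum_{k\leq N}s_k\leq N\rho\Big(2\delta+\frac{14(5r)^{2r}Q_0\,\rho^{2r}}n\Big).
\end{equation}

The choices of $H$ and $Q_0$, together with $1\leq n\leq N$, give
\[
\frac{Q_0\rho^{2r}}n\leq(C')^{-2r}+\frac{(C')^{-2r-1}}{4\alpha}.
\]
Choose $C'$ so large that the second term in the bracket of \eqref{eq:final} is at most $\alpha/(2r)$. Choose $C_r$ so large that $2\delta\leq\alpha/(2r)$. This proves \eqref{eq:goal}.

Since $H\leq2C'(N/n)^{1/(2r+1)}$ and $n\geq(\ln m)/2$, the average regret is at least
\[
\frac{N\Delta}2=\frac{\alpha N}{4rH}\geq c_r\,N^{2r/(2r+1)}(\ln m)^{1/(2r+1)} .
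\]
This completes the proof of Thm.~\ref{thm:lower}.\qed

\paragraph{Costs that do not depend on the previous output.} If the switching price is removed from $l$, the benchmark remains valid. The same proof then applies with $Q_0=N$ and $H=\lceil C'(N/n)^{1/(2r)}\rceil$. It gives a lower bound of $c_r'N^{1-1/(2r)}(\ln m)^{1/(2r)}$, with $c_r'>0$, for costs of the form $l(u_k,y_k)$.

\end{document}
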